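# Arbitrary Lipschitz Dynamics from the Obdurate Social Entropy Process and a Dichotomy for Pooled Kullback–Leibler Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** The obdurate social entropy process takes the Kullback–Leibler projections of the uniform probability function into the convex sets declared by several experts and pools them logarithmically. We ask what happens when this step is repeated on its own output. For jointly consistent sets, the iteration is known to converge. Without consistency, we show that a mapping of positive probability functions on $m$ atoms, defined on a compact set, is reproduced exactly by two equally weighted experts on $2m$ atoms if and only if it is Lipschitz. We then combine either direction of the Kullback–Leibler projection with any normalized coordinatewise mean that is symmetric, homogeneous and continuously differentiable with positive partial derivatives. Apart from the two combinations studied by Matúš, each one has nontrivial cycles on six atoms, and each one attains a similar copy of every nonempty compact subset of $\mathbb R^{m-1}$ as its whole set of fixed points on $2m$ atoms. Finally, we prove that the iterated obdurate process can have period two only if the experts' probabilities differ by a factor greater than $17+12\sqrt2$, and that this constant is sharp.

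**Keywords:** Kullback–Leibler projection; pooling operator; averaging projective procedure; fixed point; probabilistic merging; multi-expert reasoning

## 1. Background

### 1.1. Introduction

Suppose that the knowledge of each of several experts is a convex set of probability functions. A chairman announces a probability function, every expert projects it into his or her own set, and the chairman pools the answers. Adamčík [1] calls this an averaging projective procedure and obtains merging operators from it in two ways.

The first way is to apply the procedure once, to a fixed announcement. The uniform announcement, the Kullback–Leibler (KL) projection and logarithmic pooling give the obdurate social entropy process, **OSEP**. Like every operator obtained in this way, it can return a point outside the intersection of jointly consistent sets ([1], Theorem 5).

The second way is to take all fixed points of the procedure, which removes that defect. However, the fixed-point theory of [1] does not cover the procedure behind **OSEP**. It pairs the KL-projection with linear pooling, and logarithmic pooling with the conjugated KL-projection. Since minimum cross-entropy updating and logarithmic pooling are each well motivated, it is natural to ask:

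- What happens if the obdurate social entropy process is iterated?

The answer is that any Lipschitz dynamics on a compact set can occur, exactly, once each atom is split in two (Theorem 2).

This reflects a general phenomenon. Which other combinations of projections and pooling give merging operators was left open in [1], Section 2.3. We settle this for the two KL-projections and pooling by the means defined in Section 1.3: no other combination does (Theorem 6). For every other combination, any dynamics sufficiently close to the identity occurs on a globally attracting set (Theorem 4), and the fixed points can have any compact shape (Theorem 5). We also determine exactly how much disagreement the iterated obdurate process needs in order to alternate between two announcements (Theorem 7).

The closest earlier results are positive ones. According to [1], Matúš [2] proved convergence for the two pairings mentioned above. These are instances of the alternating minimization of Csiszár and Tusnády [3], and extensions to jointly convex Bregman divergences appear in [1,4]. The procedure behind **OSEP** is a simultaneous Bregman projection method of the kind introduced by Censor and Elfving [5] for consistent problems. Work on inconsistent problems is surveyed in [6].

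Iterative proportional fitting is known to cycle on inconsistent data [7], but such a cycle passes through the sets in turn and is a fixed point of a complete sweep. Attracting cycles have recently been found for a different algorithm, Bregman Douglas–Rachford splitting [8]. We are not aware of earlier realization theorems for averaging projective procedures. The form of our statements is borrowed from Debreu's theorem on excess demand [9] and Smale's theorem on competing species [10], although we use neither.

### 1.2. Projections

Let $\mathbb D^J$ be the set of probability functions on $J$ atoms with all coordinates positive. A *knowledge set* is a nonempty compact convex subset of $\mathbb D^J$. We write $|\cdot|$ for the Euclidean norm, apply $\log$ coordinatewise, and put
$$H(\mathbf w)=-\mathbf w\cdot\log\mathbf w,\qquad \mathrm{KL}(\mathbf w\|\mathbf v)=\mathbf w\cdot(\log\mathbf w-\log\mathbf v).$$

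The symbol $d(\mathbf w,\mathbf v)$ means $\mathrm{KL}(\mathbf w\|\mathbf v)$ in the *direct case* and $\mathrm{KL}(\mathbf v\|\mathbf w)$ in the *conjugated case*. In both cases $d(\cdot,\mathbf v)$ is strictly convex, so it has a unique minimizer $\pi_W\mathbf v$ on a knowledge set $W$.

In the direct case, a point $\mathbf w\in W$ equals $\pi_W\mathbf v$ if and only if, for all $\mathbf x\in W$,
$$(\log\mathbf w-\log\mathbf v)\cdot(\mathbf x-\mathbf w)=\mathrm{KL}(\mathbf x\|\mathbf v)-\mathrm{KL}(\mathbf w\|\mathbf v)-\mathrm{KL}(\mathbf x\|\mathbf w)\ge0. \tag{1}$$
This is the first-order optimality condition, written as Csiszár's Pythagorean inequality [11]. If $\mathbf w=\pi_W\mathbf v$ and $\mathbf w'=\pi_W\mathbf v'$, adding two instances of (1) gives
$$(\log\mathbf v-\log\mathbf v')\cdot(\mathbf w-\mathbf w')\ge(\log\mathbf w-\log\mathbf w')\cdot(\mathbf w-\mathbf w'). \tag{2}$$

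### 1.3. Pooling

By a *mean* we understand a continuously differentiable function $M:(0,\infty)^2\to(0,\infty)$ that is symmetric, is homogeneous of degree one, has positive partial derivatives and satisfies $M(1,1)=1$. It defines the pooling operator
$$\mathbf{Pool}(\mathbf w,\mathbf w')_j=\frac{M(w_j,w'_j)}{\sum_kM(w_k,w'_k)}.$$
All power means of finite order qualify; as pooling operators, they were studied by Amari [12]. A pair $(d,M)$ determines the procedure
$$F_{[W_1,W_2]}(\mathbf v)=\mathbf{Pool}(\pi_{W_1}\mathbf v,\pi_{W_2}\mathbf v).$$

Two pairs will be called *matched*: the direct projection with the arithmetic mean, and the conjugated projection with the geometric mean. All other pairs are *mismatched*.

**Theorem 1** (Matúš [2]; Adamčík [1], Theorems 14, 16 and 17)**.** *For a matched pair and knowledge sets $W_1,W_2$, the fixed points of $F_{[W_1,W_2]}$ form a nonempty closed convex set, and every orbit converges to one of them.*

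The procedure behind **OSEP** is mismatched, and we give it its own letter. For knowledge sets $W_1,\dots,W_n$ and weights $\mathbf a\in\mathbb D^n$, let $G(\mathbf v)$ be the probability function with
$$G(\mathbf v)_j\ \propto\ \prod_{i=1}^n(\pi_{W_i}\mathbf v)_j^{a_i},$$
where the projections are direct. With equal weights, $G$ sends the uniform probability function to the value of **OSEP**.

If $\bigcap_iW_i\neq\emptyset$, every orbit of $G$ converges to a point of this intersection. We recall the standard argument, which goes back to Bregman [13]. The normalizing sum in $G$ is at most one, so for $\mathbf x\in\bigcap_iW_i$, Inequality (1) gives
$$\mathrm{KL}(\mathbf x\|G(\mathbf v))\le\mathrm{KL}(\mathbf x\|\mathbf v)-\sum_ia_i\mathrm{KL}(\pi_{W_i}\mathbf v\|\mathbf v).$$
Along an orbit the subtracted terms tend to zero, so every cluster point lies in the intersection. Taking a cluster point as $\mathbf x$ shows that it is the limit. Thus everything below is an effect of disagreement.

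## 2. Iterating the Obdurate Process

### 2.1. Mirrored Experts

Let $m\ge2$, and let $\mathbf u$ be the uniform probability function in $\mathbb D^m$. We write points of $\mathbb D^{2m}$ as $(\mathbf p,\mathbf q)$ with $\mathbf p,\mathbf q\in\mathbb R^m$, and define
$$\tau(\mathbf p,\mathbf q)=(\mathbf q,\mathbf p),\qquad \bar{\mathbf s}=(\mathbf s/2,\mathbf s/2)\quad\text{for }\mathbf s\in\mathbb D^m.$$
Thus $\bar{\mathbf s}$ is $\mathbf s$ together with an independent fair coin, and $\tau$ exchanges the sides of the coin.

Our two experts will have sets $W$ and $\tau W$. Writing $F_W=F_{[W,\tau W]}$, we have
$$F_W(\mathbf v)=\mathbf{Pool}(\pi_W\mathbf v,\ \tau\pi_W\tau\mathbf v). \tag{3}$$
In particular, if $\pi_W\bar{\mathbf s}=(\mathbf p,\mathbf q)$, then $F_W(\bar{\mathbf s})=\bar{\mathbf t}$ with $t_j\propto M(p_j,q_j)$.

**Example 1.** *Let $W$ be the segment with endpoints*
$$\mathbf w=\tfrac1{900}(578,289,1,32),\qquad \mathbf w'=\tfrac1{900}(289,578,32,1),$$
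*and let $\mathbf v=(0.4,0.1,0.4,0.1)$. Then $(\log\mathbf w-\log\mathbf v)\cdot(\mathbf w'-\mathbf w)=\frac{72}{900}\log2>0$, so the direct projection of $\mathbf v$ is $\mathbf w$. Since $289\cdot32=16\cdot578$, the procedure $G$ for $W$ and $\tau W$ with equal weights sends $\mathbf v$ to $(0.1,0.4,0.1,0.4)$. By symmetry, it sends that point back to $\mathbf v$.*

Here each expert's choice is governed by the atoms that the expert considers likely. Logarithmic pooling, on the other hand, responds just as strongly to relative changes on the unlikely atoms. The next proof stores an arbitrary mapping on those atoms.

### 2.2. The Realization Theorem

**Theorem 2** (Realization Theorem)**.** *Let $n\ge2$, and let $\mathbf a\in\mathbb D^n$ satisfy $a_1=a_2$. Let $K\subseteq\mathbb D^m$ be nonempty and compact, and let $g:K\to\mathbb D^m$. There are knowledge sets $W_1,\dots,W_n\subseteq\mathbb D^{2m}$ such that*
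$$G(\bar{\mathbf s})=\overline{g(\mathbf s)}\qquad\text{for all }\mathbf s\in K$$
*if and only if $g$ is Lipschitz. In that case, one can take $W_2=\tau W_1$ and $W_i=\{\bar{\mathbf u}\}$ for $i\ge3$.*

**Proof.** The right-hand side of (2) is at least $|\mathbf w-\mathbf w'|^2$, so $|\pi_W\mathbf v-\pi_W\mathbf v'|\le|\log\mathbf v-\log\mathbf v'|$. Logarithmic pooling is smooth on the compact convex set $W_1\times\dots\times W_n$. Hence $G$ is Lipschitz on compact sets, and the condition is necessary.

For sufficiency, it is enough to treat $n=2$. The general case follows by applying that case to the normalization of $(g_j^{1/(2a_1)})_j$, which is again Lipschitz, and adding the sets $\{\bar{\mathbf u}\}$.

Let $c_0>0$ be a lower bound for all coordinates of points in $K\cup g(K)$. For a small $\delta\in(0,\frac12)$, put
$$\beta=1-\delta,\qquad \rho(\mathbf s)=\beta\mathbf s+\delta\mathbf u,\qquad \chi(\mathbf s)=H(\rho(\mathbf s))-\beta H(\mathbf s).$$
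All constants below are independent of $\delta$. We shall construct points
$$\mathbf w(\mathbf s)=(\mathbf p,\mathbf q),\qquad p_j=\rho_j(\mathbf s)(1-y_j(\mathbf s)),\qquad q_j=\rho_j(\mathbf s)\,y_j(\mathbf s), \tag{4}$$
and show that $\mathbf w(\mathbf s)$ is the projection of $\bar{\mathbf s}$ into their convex hull.

*Choice of the $y_j$.* The function $\chi$ is smooth in $(\mathbf s,\delta)$ and vanishes for $\delta=0$. Hence there is $C_1>0$ such that, on the convex hull of $K$, we have $|\chi|\le C_1\delta$ and $\chi$ is $C_1\delta$-Lipschitz. Therefore
$$b(\mathbf s)=2C_1\delta-\chi(\mathbf s)$$
lies in $[C_1\delta,3C_1\delta]$, and $\log b$ is $1$-Lipschitz.

For $0<z<\frac14$, let $y(z)<\frac12$ solve $y(1-y)=z$, and let $\varphi(z)=H(y(z),1-y(z))$. As $z\searrow0$, we have $\varphi(z)\sim z\log(1/z)$ and $\varphi'(z)\sim\log(1/z)$. Fix $z_0>0$ so small that
$$y(z)\le\tfrac14,\qquad \tfrac12\le\frac{z\varphi'(z)}{\varphi(z)}\le2,\qquad 0<\frac{zy'(z)}{y(z)}\le2\qquad\text{for }0<z\le z_0. \tag{5}$$
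Put $r_j(\mathbf s)=(g_j(\mathbf s)/\rho_j(\mathbf s))^2\in[c_0^2,c_0^{-2}]$ and
$$\Psi(\mathbf s,z)=\sum_j\rho_j(\mathbf s)\,\varphi(z\,r_j(\mathbf s)),\qquad 0<z\le c_0^2z_0.$$
As a function of $z$, this increases continuously from $0$ to at least $\varphi(c_0^4z_0)$. For small $\delta$, there is therefore a unique $z(\mathbf s)$ with $\Psi(\mathbf s,z(\mathbf s))=b(\mathbf s)$. Set $y_j(\mathbf s)=y(z(\mathbf s)r_j(\mathbf s))$ in (4). Then
$$p_jq_j=z(\mathbf s)\,g_j(\mathbf s)^2,\qquad H(\mathbf w(\mathbf s))=H(\rho(\mathbf s))+b(\mathbf s)=\beta H(\mathbf s)+2C_1\delta. \tag{6}$$

*Size and regularity of the $y_j$.* We have $\varphi(c_0^2z(\mathbf s))\le3C_1\delta$, while $\varphi(z)/z\to\infty$ as $z\searrow0$. Thus $z(\mathbf s)=o(\delta)$ and $y_j(\mathbf s)=o(\delta)$, uniformly on $K$.

The functions $\log\rho_j$ and $\log r_j$ are Lipschitz on $K$, uniformly in $\delta$. By (5), the same holds for $\log\Psi(\cdot,z)$, uniformly in $z$, and $\partial\log\Psi/\partial\log z\ge\frac12$. Consequently, for $\mathbf s,\mathbf t\in K$,
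$$\tfrac12\Big|\log\frac{z(\mathbf s)}{z(\mathbf t)}\Big|\le\Big|\log\frac{b(\mathbf s)}{b(\mathbf t)}\Big|+\Big|\log\frac{\Psi(\mathbf t,z(\mathbf t))}{\Psi(\mathbf s,z(\mathbf t))}\Big|\le C_2|\mathbf s-\mathbf t|.$$
By (5) again, each $\log y_j$ is uniformly Lipschitz. Since $K$ is bounded, $|y_j(\mathbf t)/y_j(\mathbf s)-1|\le C_3|\mathbf s-\mathbf t|$.

*Comparison of divergences.* The chain rule for KL, followed by the bound of KL by Pearson's chi-squared divergence, gives
$$\mathrm{KL}(\mathbf w(\mathbf t)\|\mathbf w(\mathbf s))-\mathrm{KL}(\rho(\mathbf t)\|\rho(\mathbf s))\le\sum_j\rho_j(\mathbf t)\frac{(y_j(\mathbf t)-y_j(\mathbf s))^2}{y_j(\mathbf s)(1-y_j(\mathbf s))}\le o(\delta)\,|\mathbf s-\mathbf t|^2.$$
On the other hand, $\beta\,\mathrm{KL}(\mathbf t\|\mathbf s)-\mathrm{KL}(\rho(\mathbf t)\|\rho(\mathbf s))$ is the Bregman divergence generated by $\chi$. The Hessian of $\chi$ is diagonal, with entries
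$$\frac\beta{s_j}-\frac{\beta^2}{\rho_j(\mathbf s)}=\frac{\beta\delta}{m\,s_j\,\rho_j(\mathbf s)}\ge\frac{\delta}{2m},$$
so that divergence is at least $\frac\delta{4m}|\mathbf s-\mathbf t|^2$. We can therefore fix $\delta$ so small that
$$\mathrm{KL}(\mathbf w(\mathbf t)\|\mathbf w(\mathbf s))<\beta\,\mathrm{KL}(\mathbf t\|\mathbf s)\qquad\text{for all distinct }\mathbf s,\mathbf t\in K. \tag{7}$$

*The projections.* By (6),
$$\mathrm{KL}(\mathbf w(\mathbf t)\|\bar{\mathbf s})=-H(\mathbf w(\mathbf t))-\rho(\mathbf t)\cdot\log\mathbf s+\log2=\beta\,\mathrm{KL}(\mathbf t\|\mathbf s)+c(\mathbf s),$$
where $c(\mathbf s)$ does not depend on $\mathbf t$. The identity in (1) and Inequality (7) now give, for $\mathbf t\ne\mathbf s$,
$$(\log\mathbf w(\mathbf s)-\log\bar{\mathbf s})\cdot(\mathbf w(\mathbf t)-\mathbf w(\mathbf s))=\beta\,\mathrm{KL}(\mathbf t\|\mathbf s)-\mathrm{KL}(\mathbf w(\mathbf t)\|\mathbf w(\mathbf s))>0. \tag{8}$$
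Let $W$ be the convex hull of the compact set $\mathbf w(K)$; it is a knowledge set. The left-hand side of (1) is affine in $\mathbf x$, so (8) shows that $\pi_W\bar{\mathbf s}=\mathbf w(\mathbf s)$. By (3) and the first equation in (6), the sets $W$ and $\tau W$ give $G(\bar{\mathbf s})=\overline{g(\mathbf s)}$. □

For instance, let $g$ be the tent map of a segment in $\mathbb D^2$. Two experts on four atoms then produce orbits of every period and positive topological entropy.

For matched pairs, a single participant whose set is a singleton makes the fixed point unique ([1], Theorems 18 and 20). The case $n=3$ above shows that $G$ has no such property: a chairman who votes for the uniform function with any fixed weight below one excludes no Lipschitz dynamics.

The cycles do not depend on exact mirror symmetry.

**Corollary 1.** *For every $k\ge2$, there are two polytopes in $\mathbb D^4$ for which, with equal weights, the uniform probability function has least period $k$ under $G$. A cycle of least period $k$ that attracts an open set persists under all sufficiently small perturbations of the vertices of both polytopes.*

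**Proof.** Apply the construction to a cyclic permutation $g$ of a $k$-element set $K\subseteq\mathbb D^2$ containing $\mathbf u$. The finitely many inequalities (8) are strict. Hence the points $\bar{\mathbf s}$ have disjoint neighborhoods $U_{\mathbf s}$ that project entirely to the vertices $\mathbf w(\mathbf s)$ and $\tau\mathbf w(\mathbf s)$, and this remains true when the vertices move slightly. Then $G$ is constant on each $U_{\mathbf s}$, with a value in $U_{g(\mathbf s)}$. These values form the required cycle. □

## 3. Mismatched Pairs

### 3.1. Local Coordinates

We now consider an arbitrary pair $(d,M)$. For $0<\mu<\frac12$, define
$$\mathbf w^0=((1-\mu)\mathbf u,\mu\mathbf u),\qquad \lambda=\frac{\mu\,\partial_2M(1-\mu,\mu)}{M(1-\mu,\mu)},\qquad \nu=\begin{cases}\mu&\text{in the direct case,}\\ \frac12&\text{in the conjugated case.}\end{cases}$$
By Euler's identity, $1-\lambda=(1-\mu)\,\partial_1M(1-\mu,\mu)/M(1-\mu,\mu)$, so $0<\lambda<1$. Near $\mathbf w^0$, relative changes on the second block of atoms have weight $\lambda$ in the pooling and weight $\nu$ in the projection.

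**Lemma 1.** *If the pair is mismatched, then $\lambda\ne\nu$ for some $\mu\in(0,\frac12)$. If, in addition, $M$ is a power mean, this holds for every such $\mu$.*

**Proof.** With $r=\mu/(1-\mu)\in(0,1)$, homogeneity gives $\lambda=r\frac{\mathrm d}{\mathrm dr}\log M(1,r)$. If $\lambda=\nu$ for all $r$, integration yields $M(1,r)=(1+r)/2$ in the direct case and $M(1,r)=\sqrt r$ in the conjugated case. By symmetry and homogeneity, the pair is then matched.

For the power mean of order $p$, we have $\lambda=r^p/(1+r^p)$. This equals $\mu$ only for $p=1$, and equals $\frac12$ only for $p=0$. □

For the rest of Section 3, fix a mismatched pair and a value of $\mu$ with $\lambda\ne\nu$. Put
$$\kappa=\frac{(\nu-\lambda)^2}{\nu(1-\nu)},\qquad T=\Big\{\mathbf x\in\mathbb R^m:\sum_jx_j=0\Big\}.$$
Write any $\mathbf z\in\mathbb R^{2m}$ as $((1-\mu)\mathbf z^+,\mu\mathbf z^-)$, and define two linear maps and a Euclidean norm by
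$$P\mathbf z=(1-\nu)\mathbf z^++\nu\mathbf z^-,\qquad N\mathbf z=(\nu-\lambda)(\mathbf z^+-\mathbf z^-),$$
$$\|\mathbf z\|^2=(1-\nu)|\mathbf z^+|^2+\nu|\mathbf z^-|^2=|P\mathbf z|^2+|N\mathbf z|^2/\kappa. \tag{9}$$
In both cases, differentiation shows that the Hessian form of $d(\cdot,\bar{\mathbf u})$ at $\mathbf w^0$ is $m\|\cdot\|^2$. Similarly, the Hessian form of $d(\cdot,\mathbf u)$ at $\mathbf u$ is $m|\cdot|^2$.

The next lemma lets us prescribe independently how a point is ranked by the projection and what it yields when pooled with its mirror image.

**Lemma 2.** *Let $0<\beta<1$. There are a function $c$ on $\mathbb D^m$ and a continuously differentiable map $\omega$ from a neighborhood of the origin in $T\times T$ into $\mathbb D^{2m}$ such that $\omega(0,0)=\mathbf w^0$ and*
$$\mathbf{Pool}(\omega(\mathbf x,\mathbf y),\tau\omega(\mathbf x,\mathbf y))=\overline{\mathbf u+\mathbf y}, \tag{10}$$
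$$d(\omega(\mathbf x,\mathbf y),\bar{\mathbf s})=\beta\,d(\mathbf u+\mathbf x,\mathbf s)+c(\mathbf s)\qquad\text{for all }\mathbf s\in\mathbb D^m. \tag{11}$$
*The derivative $\Lambda$ of $\omega$ at the origin satisfies $P\Lambda(\mathbf x,\mathbf y)=\beta\mathbf x$ and $N\Lambda(\mathbf x,\mathbf y)=\mathbf y-\beta\mathbf x$.*

**Proof.** For $\mathbf w=(\mathbf p,\mathbf q)\in\mathbb D^{2m}$ near $\mathbf w^0$, define $Y\in T$ by $u_j+Y_j\propto M(p_j,q_j)$. In the direct case, define $X\in T$ and $\zeta\in\mathbb R$ by
$$\mathbf p+\mathbf q=\mathbf u+\beta X,\qquad \zeta=\beta H(\mathbf u+X)-H(\mathbf w).$$
In the conjugated case, define them by
$$u_j+X_j\propto(p_jq_j)^{1/(2\beta)},\qquad \zeta=-\beta\log\sum_j(p_jq_j)^{1/(2\beta)}.$$
Substitution gives
$$d(\mathbf w,\bar{\mathbf s})=\beta\,d(\mathbf u+X,\mathbf s)+\zeta+c_1(\mathbf s).$$
Here $c_1(\mathbf s)$ is $\log2-(1-\beta)\mathbf u\cdot\log\mathbf s$ in the direct case and $-\log2-(1-\beta)H(\mathbf s)$ in the conjugated case.

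The tangent space of $\mathbb D^{2m}$ is the direct sum of the line spanned by $(-\mathbf u,\mathbf u)$ and the space of vectors $\mathbf z$ with $\mathbf z^+,\mathbf z^-\in T$. On the latter space, the derivative of $(X,Y,\zeta)$ at $\mathbf w^0$ is
$$\mathbf z\mapsto\big(P\mathbf z/\beta,\ (1-\lambda)\mathbf z^++\lambda\mathbf z^-,\ 0\big)=(P\mathbf z/\beta,\ P\mathbf z+N\mathbf z,\ 0).$$
This is a bijection onto $T\times T\times\{0\}$, because $\lambda\ne\nu$.

Moving from $\mathbf w^0$ along $(-\mathbf u,\mathbf u)$ amounts to varying $\mu$. This keeps $X=Y=0$. Up to an additive constant, $\zeta$ is then $-H(\mu,1-\mu)$ or $-\frac12\log(\mu(1-\mu))$, and its derivative is nonzero since $\mu\ne\frac12$.

By the inverse function theorem, $(X,Y,\zeta)$ is a local coordinate system. Let $\omega(\mathbf x,\mathbf y)$ be the point with coordinates $(\mathbf x,\mathbf y,\zeta(\mathbf w^0))$. □

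For $\varepsilon>0$, put $\Phi_\varepsilon(\mathbf x)=\overline{\mathbf u+\varepsilon\mathbf x}$. This map is a similarity, *i.e.*, it multiplies all distances by the same positive factor.

**Theorem 3.** *Let $Q\subseteq T$ be nonempty, compact and convex, let $g:Q\to Q$, and let $0<\beta<1$. Assume that $g-\beta\,\mathrm{id}$ is $L$-Lipschitz, where*
$$\sigma=\beta(1-\beta)-L^2/\kappa>0.$$
*Then, for every sufficiently small $\varepsilon$, there is a knowledge set $W$, all of whose points are within $O(\varepsilon)$ of $\mathbf w^0$, such that $F_W\circ\Phi_\varepsilon=\Phi_\varepsilon\circ g$ on $Q$.*

**Proof.** For $\mathbf x\in\varepsilon Q$, put $g_\varepsilon(\mathbf x)=\varepsilon g(\mathbf x/\varepsilon)$ and $\mathbf w(\mathbf x)=\omega(\mathbf x,g_\varepsilon(\mathbf x))$. Let $W$ be the convex hull of these points. Choose a ball $B\subseteq\mathbb D^{2m}$ with center $\bar{\mathbf u}$ and radius $O(\varepsilon)$ that contains $\Phi_\varepsilon(Q)$ and $\mathbf{Pool}(W\times\tau W)$. In this proof and the next, $o(1)$ tends to zero with $\varepsilon$, uniformly over all points of $\varepsilon Q$, $W$ and $B$ involved.

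On a ball of radius $O(\varepsilon)$ about the origin, $\omega-\Lambda$ has Lipschitz constant $o(1)$. Put $\ell=L/\sqrt\kappa$. For $\mathbf z=\mathbf w(\mathbf x)-\mathbf w(\mathbf x')$, Lemma 2 and (9) give
$$|P\mathbf z|=(\beta+o(1))|\mathbf x-\mathbf x'|,\quad |N\mathbf z|\le(L+o(1))|\mathbf x-\mathbf x'|,\quad \|\mathbf z\|^2\le(\beta^2+\ell^2+o(1))|\mathbf x-\mathbf x'|^2. \tag{12}$$

Write an arbitrary $\mathbf w\in W$ as a convex combination $\sum_k\alpha_k\mathbf w(\mathbf x_k)$, and set
$$\hat{\mathbf x}=\sum_k\alpha_k\mathbf x_k\in\varepsilon Q,\qquad V=\sum_k\alpha_k|\mathbf x_k-\hat{\mathbf x}|^2.$$
The difference between $\mathbf w(\mathbf x)$ and the linear map $\Lambda(\mathbf x,\beta\mathbf x)$ is $(\ell+o(1))$-Lipschitz into the norm $\|\cdot\|$. Therefore
$$\|\mathbf w-\mathbf w(\hat{\mathbf x})\|\le(\ell+o(1))\sqrt V. \tag{13}$$

Let $\bar{\mathbf s}\in B$. A weighted average minimizes the weighted sum of squared distances, so
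$$\sum_k\alpha_k\|\mathbf w(\mathbf x_k)-\mathbf w\|^2\le\sum_k\alpha_k\|\mathbf w(\mathbf x_k)-\mathbf w(\hat{\mathbf x})\|^2.$$
Taylor's theorem at $\mathbf w$, together with (12), thus gives
$$\sum_k\alpha_kd(\mathbf w(\mathbf x_k),\bar{\mathbf s})-d(\mathbf w,\bar{\mathbf s})\le\tfrac m2(\beta^2+\ell^2+o(1))V.$$
Equation (11) and Taylor's theorem at $\mathbf u+\hat{\mathbf x}$ give
$$\sum_k\alpha_kd(\mathbf w(\mathbf x_k),\bar{\mathbf s})-d(\mathbf w(\hat{\mathbf x}),\bar{\mathbf s})\ge\tfrac m2(\beta-o(1))V.$$
Subtracting, we obtain
$$d(\mathbf w,\bar{\mathbf s})-d(\mathbf w(\hat{\mathbf x}),\bar{\mathbf s})\ge\tfrac m2(\sigma-o(1))V. \tag{14}$$

Now let $\mathbf s=\mathbf u+\mathbf x$ with $\mathbf x\in\varepsilon Q$. For small $\varepsilon$, (14) and (11) imply
$$d(\mathbf w,\bar{\mathbf s})\ge d(\mathbf w(\hat{\mathbf x}),\bar{\mathbf s})\ge d(\mathbf w(\mathbf x),\bar{\mathbf s}).$$
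Hence $\pi_W\bar{\mathbf s}=\mathbf w(\mathbf x)$, and the theorem follows from (3) and (10). □

### 3.2. Attraction

Theorem 3 says nothing about announcements outside $\Phi_\varepsilon(Q)$. To describe all fixed points, we need to control those as well.

**Theorem 4** (Attraction Theorem)**.** *There are $\delta,\theta\in(0,1)$, depending only on $\lambda$ and $\nu$, with the following property. Let $Q\subseteq T$ be nonempty, compact and convex, and let $g:Q\to Q$ be such that $g-\mathrm{id}$ is $\delta$-Lipschitz. Then, for every sufficiently small $\varepsilon$, there are a knowledge set $W$ satisfying the conclusions of Theorem 3 and a constant $C$ such that*
$$\operatorname{dist}\big(F_W^i(\mathbf v),\Phi_\varepsilon(Q)\big)\le C\theta^i\qquad\text{for all }\mathbf v\in\mathbb D^{2m}\text{ and }i\ge0.$$
*In particular, the fixed points and cycles of $F_W$ are exactly the images under $\Phi_\varepsilon$ of those of $g$.*

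**Proof.** Put $\beta=1-\delta$ and $L=2\delta$, so that $g-\beta\,\mathrm{id}$ is $L$-Lipschitz. As $\delta\searrow0$, we have $\sigma\sim\delta$, and $\gamma=L^2/(\kappa\sigma)$ tends to zero. Since $|1-2\lambda|<1$, we can fix $\delta$ and $\theta$ such that $\sigma>0$ and
$$|1-2\lambda|+\frac{E}{|\nu-\lambda|}<\theta<1,\qquad\text{where }E=2\sqrt\kappa\,\gamma+\frac{L(1+2\gamma)}\beta. \tag{15}$$
Take $W$ and $B$ from the preceding proof. Every orbit enters $B$ after one step and stays there.

We measure the asymmetry of a point by $A(\mathbf p,\mathbf q)=2(\mathbf p-\mathbf q)$ and show that $F_W$ contracts it. Let $\mathbf v\in B$, and put
$$\eta=|A(\mathbf v)|,\qquad \bar{\mathbf s}=\tfrac12(\mathbf v+\tau\mathbf v)\in B,\qquad \mathbf w=\pi_W\mathbf v,\qquad \mathbf w'=\pi_W\tau\mathbf v.$$

*The two projections are close.* We have $\mathbf v-\bar{\mathbf s}=\frac14(A(\mathbf v),-A(\mathbf v))$. In both cases, the mixed second derivative of $d$ at $(\mathbf w^0,\bar{\mathbf u})$, in the directions $\mathbf z$ and $\mathbf v-\bar{\mathbf s}$, equals
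$$-\tfrac m2\big((1-\nu)\mathbf z^+-\nu\mathbf z^-\big)\cdot A(\mathbf v).$$
Its absolute value is at most $\frac m2\eta\|\mathbf z\|$. By continuity of the second derivatives, the functions
$$d(\cdot,\mathbf v)-d(\cdot,\bar{\mathbf s})\quad\text{and}\quad d(\cdot,\tau\mathbf v)-d(\cdot,\bar{\mathbf s})\quad\text{are }\tfrac m2(1+o(1))\eta\text{-Lipschitz on }W \tag{16}$$
with respect to $\|\cdot\|$.

By minimality and Taylor's theorem, both $d(\mathbf w',\mathbf v)-d(\mathbf w,\mathbf v)$ and $d(\mathbf w,\tau\mathbf v)-d(\mathbf w',\tau\mathbf v)$ are at least $\frac m2(1-o(1))\|\mathbf w-\mathbf w'\|^2$. By (16), their sum is at most $m(1+o(1))\eta\|\mathbf w-\mathbf w'\|$. Hence
$$\|\mathbf w-\mathbf w'\|\le(1+o(1))\eta. \tag{17}$$

*Both projections are close to $\mathbf w(\varepsilon Q)$.* Associate $\hat{\mathbf x}$ and $V$ with $\mathbf w$ as before. Since $d(\mathbf w,\mathbf v)\le d(\mathbf w(\hat{\mathbf x}),\mathbf v)$, the estimates (14), (16) and (13) yield
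$$(\sigma-o(1))V\le(\ell+o(1))\eta\sqrt V.$$
Using (13) once more, and arguing in the same way for $\mathbf w'$ and an associated point $\hat{\mathbf x}'$, we get
$$\|\mathbf w-\mathbf w(\hat{\mathbf x})\|\le(\gamma+o(1))\eta,\qquad\|\mathbf w'-\mathbf w(\hat{\mathbf x}')\|\le(\gamma+o(1))\eta. \tag{18}$$
By (17), (18) and the first part of (12), we have $|\hat{\mathbf x}-\hat{\mathbf x}'|\le((1+2\gamma)/\beta+o(1))\eta$. The second part of (12), together with (18) and $|N\mathbf z|\le\sqrt\kappa\|\mathbf z\|$, now gives
$$|N(\mathbf w-\mathbf w')|\le(E+o(1))\eta. \tag{19}$$

*Pooling reduces the asymmetry.* The map $(\mathbf w,\mathbf w')\mapsto A(\mathbf{Pool}(\mathbf w,\tau\mathbf w'))$ is continuously differentiable and vanishes when $\mathbf w=\mathbf w'$. Its derivative in the first argument at $(\mathbf w^0,\mathbf w^0)$ sends $\mathbf z$ to
$$(1-\lambda)\mathbf z^+-\lambda\mathbf z^-=(1-2\lambda)P\mathbf z+\frac{(1-\lambda)\nu+\lambda(1-\nu)}{\nu-\lambda}N\mathbf z;$$
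the variation of the normalizing sum cancels between the two blocks. The numerator on the right lies in $(0,1)$. Taking $\mathbf z=\mathbf w-\mathbf w'$ and using (3), (17), (19) and (15), we conclude that, for small $\varepsilon$,
$$|A(F_W(\mathbf v))|\le\theta\,|A(\mathbf v)|\qquad\text{for all }\mathbf v\in B.$$

Finally, by (17) and (18), both $\mathbf w$ and $\mathbf w'$ are within $O(\eta)$ of $\mathbf w(\hat{\mathbf x})$. By (10), $F_W(\mathbf v)$ is therefore within $O(\eta)$ of $\overline{\mathbf u+g_\varepsilon(\hat{\mathbf x})}\in\Phi_\varepsilon(Q)$. This proves the geometric bound. Every periodic point must then lie in the closed set $\Phi_\varepsilon(Q)$, where Theorem 3 applies. □

## 4. Applications

### 4.1. Merging Operators

A probabilistic merging operator in the sense of [1] must return convex sets. For a mismatched pair, the set of fixed points need not even be connected: it can, for example, be a Cantor set.

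**Theorem 5.** *Let $(d,M)$ be mismatched.*

1. *For every $m\ge2$ and every nonempty compact $K\subseteq\mathbb R^{m-1}$, there are knowledge sets $W_1,W_2\subseteq\mathbb D^{2m}$ for which the set of all fixed points of $F_{[W_1,W_2]}$ is similar to $K$.*
2. *For every sufficiently large $k$, there are knowledge sets $W_1,W_2\subseteq\mathbb D^6$ for which the uniform probability function has least period $k$.*

*If $M$ is a power mean, both statements remain true with $W_1$ and $W_2$ confined to any prescribed neighborhood of the uniform probability function. The lower bound on $k$ then depends on that neighborhood.*

**Proof.** Choose $\mu$ by Lemma 1 and $\delta$ by Theorem 4.

For the first statement, identify $\mathbb R^{m-1}$ isometrically with $T$, let $Q$ be the convex hull of $K$, and fix $\mathbf x_0\in K$. We use a classical device for prescribing fixed points (see Robbins [14]):
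$$g(\mathbf x)=\mathbf x+h\operatorname{dist}(\mathbf x,K)\,(\mathbf x_0-\mathbf x).$$
If $h>0$ and $2h\operatorname{diam}Q\le\delta$, then $g$ maps $Q$ into itself, $g-\mathrm{id}$ is $\delta$-Lipschitz, and the set of fixed points of $g$ is $K$. Now apply Theorem 4.

For the second statement, let $m=3$, let $Q\subseteq T$ be a disc with the origin on its boundary, and let $g$ rotate it by $2\pi/k$. Theorem 4 applies as soon as $2\sin(\pi/k)\le\delta$.

For a power mean, Lemma 1 allows $\mu$ to be arbitrarily close to $\frac12$. Then $\mathbf w^0$ is arbitrarily close to $\bar{\mathbf u}$, and so are $W$ and $\tau W$ for small $\varepsilon$. □

In particular, the iterated obdurate process can fail to converge, and can have a disconnected set of fixed points, however little the experts disagree. Finitely many linear constraints already suffice to separate matched from mismatched pairs.

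**Theorem 6** (Dichotomy Theorem)**.** *Let $J\ge6$, let $d$ be either direction of the KL-divergence, and let $M$ be a mean as in Section 1.3. The following are equivalent:*

1. *The pair $(d,M)$ is matched.*
2. *For all nonempty polytopes $W_1,W_2\subseteq\mathbb D^J$, the fixed points of $F_{[W_1,W_2]}$ form a convex set.*
3. *For all nonempty polytopes $W_1,W_2\subseteq\mathbb D^J$, every orbit of $F_{[W_1,W_2]}$ converges.*

*The first two statements are equivalent already for $J\ge4$.*

**Proof.** By Theorem 1, the first statement implies the others.

Suppose that the pair is mismatched. Theorem 5 provides two fixed points in $\mathbb D^4$ whose midpoint is not fixed, and a nontrivial cycle in $\mathbb D^6$. Each example involves finitely many announcements. Replace each knowledge set by the convex hull of the projections of those announcements into it. This leaves those projections unchanged, so both examples hold with polytopes.

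To increase $J$, let $\Sigma$ split the last atom into several equal parts. This injective affine map preserves $d$ and, by homogeneity of $M$, commutes with pooling. Thus $F_{[\Sigma W_1,\Sigma W_2]}\circ\Sigma=\Sigma\circ F_{[W_1,W_2]}$, and both examples carry over. □

Within this class, therefore, the experts' way of updating determines the pooling operator. If they update by minimum cross-entropy, only linear pooling guarantees that the deliberation converges.

### 4.2. The Threshold for Period Two

The cycles of Theorem 5 need little disagreement, but they are long. We now return to $G$ and determine what the shortest cycles need. For $R\ge1$, call knowledge sets $W_1,\dots,W_n$ *$R$-close* if $w_j\le Rw'_j$ for every $j$ whenever $\mathbf w\in W_i$, $\mathbf w'\in W_k$ and $i\ne k$. Let
$$R_*=17+12\sqrt2\approx33.97,$$
the larger root of $(R+1)^2=36R$.

**Theorem 7.** *If $W_1,\dots,W_n\subseteq\mathbb D^J$ are $R_*$-close, then $G$ has no orbit of least period two, for any $n$, $J$ and weights. For every $R>R_*$, there are two $R$-close segments in $\mathbb D^4$ for which, with equal weights, the uniform probability function has least period two.*

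**Proof.** The first part combines the Kantorovich inequality with the familiar passage from a firmly nonexpansive map to its reflection [15].

Suppose that $G$ exchanges $\mathbf v\ne\mathbf v'$. Let $w_{ij}$ and $w'_{ij}$ be the coordinates of $\pi_{W_i}\mathbf v$ and $\pi_{W_i}\mathbf v'$, and put
$$\phi_{ij}=\log\frac{w_{ij}}{w'_{ij}},\qquad l_{ij}=\int_0^1w_{ij}^t(w'_{ij})^{1-t}\,\mathrm dt,\qquad l_j=\sum_ia_il_{ij}.$$
Then $w_{ij}-w'_{ij}=l_{ij}\phi_{ij}$, so $\sum_jl_{ij}\phi_{ij}=0$. Let $\psi_j=\log(v_j/v'_j)+c$, with $c$ chosen so that $\sum_jl_j\psi_j=0$. The vector $\psi$ is nonzero because $\mathbf v\neq\mathbf v'$.

Inequality (2) says that $\sum_jl_{ij}\phi_{ij}(\psi_j-\phi_{ij})\ge0$. In terms of $U_{ij}=2\phi_{ij}-\psi_j$, this reads $\sum_jl_{ij}U_{ij}^2\le\sum_jl_{ij}\psi_j^2$. Since $G$ exchanges the two points, $\sum_ia_iU_{ij}=-3\psi_j+c'$ for a constant $c'$. Hence
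$$\sum_jl_j\Big(\sum_ia_iU_{ij}\Big)^2\ge9\sum_jl_j\psi_j^2\ge9\sum_{i,j}a_il_{ij}U_{ij}^2. \tag{20}$$

Fix $j$ and let $l=\min_il_{ij}$. By closeness, $l\le l_{ij}\le R_*l$. Thus $l_{ij}+R_*l^2/l_{ij}\le(R_*+1)l$, with equality only if $l_{ij}\in\{l,R_*l\}$. Averaging over $i$ and applying the arithmetic–geometric mean inequality gives the Kantorovich bound
$$l_j\sum_i\frac{a_i}{l_{ij}}\le\frac{(R_*+1)^2}{4R_*}=9.$$
By the Cauchy–Schwarz inequality,
$$l_j\Big(\sum_ia_iU_{ij}\Big)^2\le l_j\Big(\sum_i\frac{a_i}{l_{ij}}\Big)\sum_ia_il_{ij}U_{ij}^2\le9\sum_ia_il_{ij}U_{ij}^2. \tag{21}$$
Comparison with (20) forces equality throughout (21), for every $j$.

The middle term of (20) is positive, so there is a $j$ with $\sum_ia_iU_{ij}\ne0$. For this $j$, equality in the Cauchy–Schwarz inequality makes $l_{ij}U_{ij}$ a nonzero constant independent of $i$. Equality in the Kantorovich bound provides $i$ and $k$ with $l_{ij}=R_*l_{kj}$. By closeness and the integral formula, this requires $w_{ij}=R_*w_{kj}$ and $w'_{ij}=R_*w'_{kj}$. Then $U_{ij}=U_{kj}$, which contradicts $l_{ij}U_{ij}=l_{kj}U_{kj}\ne0$.

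For the second part, let $m=2$ and choose $\mu$ so that $r=(1-\mu)/\mu$ lies in $(R_*,R)$. Here $\lambda=\frac12$ and $\nu=\mu$, so $\kappa=(r-1)^2/(4r)>8$. Let $Q$ be the segment from $0$ to some $\mathbf x_1\in T\setminus\{0\}$, and put
$$g(\mathbf x)=\mathbf x_1-\mathbf x,\qquad \beta=\tfrac13,\qquad L=\tfrac43.$$
Then $L^2/\kappa<\frac29=\beta(1-\beta)$, and Theorem 3 gives a cycle of period two through $\bar{\mathbf u}$. For small $\varepsilon$, the sets $W$ and $\tau W$ are $R$-close, because $W$ is near $\mathbf w^0$ and $r<R$. Finally, replace $W$ by the segment joining the projections of the two points of the cycle. □

We have not determined the thresholds for longer periods. The dichotomy is proved only for the two KL-projections and coordinatewise means; other Bregman divergences and other kinds of pooling are not covered.

## References

1. Adamčík, M. The information geometry of Bregman divergences and some applications in multi-expert reasoning. *Entropy* **2014**, *16*, 6338–6381.
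2. Matúš, F. On iterated averages of I-projections. Universität Bielefeld: Bielefeld, Germany, 2007; as cited in [1].
3. Csiszár, I.; Tusnády, G. Information geometry and alternating minimization procedures. *Stat. Decis.* **1984**, *Suppl. 1*, 205–237.
4. Byrne, C.; Censor, Y. Proximity function minimization using multiple Bregman projections, with applications to split feasibility and Kullback–Leibler distance minimization. *Ann. Oper. Res.* **2001**, *105*, 77–98.
5. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
6. Censor, Y.; Zaknoon, M. Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review. **2018**, arXiv:1802.07529.
7. Vomlel, J. Integrating inconsistent data in a probabilistic model. *J. Appl. Non-Class. Log.* **2004**, *14*, 367–386.
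8. When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport. **2026**, arXiv:2612.15340.
9. Debreu, G. Excess demand functions. *J. Math. Econ.* **1974**, *1*, 15–21.
10. Smale, S. On the differential equations of species in competition. *J. Math. Biol.* **1976**, *3*, 5–7.
11. Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **1975**, *3*, 146–158.
12. Amari, S. Integration of stochastic models by minimizing α-divergence. *Neural Comput.* **2007**, *19*, 2780–2796.
13. Bregman, L.M. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.* **1967**, *7*, 200–217.
14. Robbins, H. Some complements to Brouwer's fixed point theorem. *Isr. J. Math.* **1967**, *5*, 225–226.
15. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
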